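# Exact Transferability Rates of Graph Neural Networks on a Fixed Graphon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) can be transferred between deterministic graphs evaluated from a common Lipschitz graphon. Ruiz, Chamon and Ribeiro bounded the error by $O(n^{-1/2})$ and later by $O(n^{-1})$, which is optimal if the graphon may change with the number of nodes $n$. We determine what happens when the graphon is fixed. Once a boundary bias is removed, the mean error at the nodes and the error in the loss are $o(n^{-3/2}\sqrt{\log n})$ for almost all $n$. A single graphon can keep these errors above a nonincreasing sequence $\varepsilon_n$ at every large size if and only if $\sum_n n^2\varepsilon_n^2/\log n<\infty$. The largest number of sizes at which they can exceed $\tau/n$ is of exact order $\tau^{-2}\log(1/\tau)(\log\log(1/\tau))^2$.

## 1 Introduction

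The filters of a GNN are defined without reference to a particular graph, so a network designed on a small graph can be run on a large one. Transferability theory asks how much its behavior changes. Ruiz et al. (2020) studied this question for *deterministic graphs*, whose edge weights are the values of a Lipschitz graphon on a regular grid. They compared the GNN with a limit object, the graphon neural network (WNN), and proved an $O(n^{-1/2})$ bound. Ruiz et al. (2023) improved the rate to $O(n^{-1})$.

There are two ways to ask whether such a bound is optimal. The first is to fix $n$ and look for a bad graphon. This is easy: the $n$-node grid overestimates every row mean of $\frac12+\cos(2\pi n(u-v))/(2\pi n)$ by $1/(2\pi n)$. The second is to fix the graphon and let $n$ vary. This is the situation that transferability describes, since the graphon is what graphs of different sizes have in common. The example above is then of little use, because it only misleads grids whose size divides $n$.

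We answer the second question. We assume that the nodes are the midpoints of the grid cells, or that they are the left endpoints and the data are periodic.

**Theorem** (Transferability on a fixed graphon, informal). *Let $J_n$ be the loss of a fixed GNN on the $n$-node deterministic graph of a Lipschitz graphon, and let $J=\lim J_n$. Then $|J_n-J|=o(n^{-3/2}\sqrt{\log n})$ on a set of sizes of density one. For a nonincreasing positive sequence $\varepsilon_n$, there are a graphon and a GNN with $|J_n-J|\ge\varepsilon_n$ for all large $n$ if and only if*
$$\sum_{n\ge2}\frac{n^2\varepsilon_n^2}{\log n}<\infty. \tag{1}$$

Thus the exponent $1/2$ of Ruiz et al. (2020) can be raised to $3/2$ for almost all sizes. It cannot be raised further, even along a subsequence chosen with full knowledge of the graphon. The lower bound is the main construction of the paper. It requires one Lipschitz function that misleads all large grids at once.

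Section 2 reviews related work and Section 3 gives the definitions. Section 4 states the upper and lower bounds, and Section 5 applies them to transferability. Section 6 concludes. The proofs follow the references.

## 2 Related Work

The best rate we know of for deterministic graphs of general Lipschitz graphons is the $O(n^{-1})$ of Ruiz et al. (2023). For filters with Lipschitz derivative, it also follows from the linear stability bound of Maskey et al. (2023). Yan et al. (2025) obtain the same rate for continuous-depth GNNs. Random graphs, for which the rates are slower, are treated by Keriven et al. (2020) and Holden and Ruiz (2025). These works estimate the error one size at a time. We know of no earlier result that exploits the relation between different sizes, or that gives a sharp lower bound for one graphon at all sizes.

Our methods have three sources. The first is the arithmetic of Riemann sums, including their Möbius inversion (Wintner, 1945; Rudin, 1964). In one variable, Riemann sum errors are correlations with dilated sawtooth functions. These are classically controlled by sums of greatest common divisors (Gál, 1949; Aistleitner et al., 2015).

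The second is planar matching. A graphon has two variables, and this produces the factor $\sqrt{\log n}$ familiar from Ajtai, Komlós and Tusnády (1984). We borrow smoothing followed by a Fourier estimate from Bobkov and Ledoux (2021), and Lipschitz truncation of a potential from Ambrosio et al. (2019).

The third is the theorem of de Leeuw, Kahane and Katznelson (1977), extended to other function spaces by Kislyakov (1981). It produces a continuous function with all Fourier coefficients large by alternating random signs and truncation. We adapt this iteration to grid errors, which are not orthogonal and are not bounded by the $L^2$ norm of the gradient.

## 3 Preliminary Definitions

### 3.1 Graph neural networks

Let $\mathbf S$ be a symmetric $n\times n$ matrix with spectrum in $[-1,1]$. A filter is a real function $h$ on $[-1,1]$, which acts on signals as $h(\mathbf S)$. A GNN with $L$ layers and pointwise activation $\rho$ computes
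$$\mathbf x_\ell^f=\rho\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(\mathbf S)\,\mathbf x_{\ell-1}^g\Big),\qquad 1\le f\le F_\ell,\quad 1\le\ell\le L .$$
We take $F_0=F_L=1$ and write the output as $\Phi(\mathcal H;\mathbf S;\mathbf x)$, where $\mathcal H$ collects the filters. Vector norms are normalized: $\|\mathbf x\|_p^p=\frac1n\sum_i|x_i|^p$.

### 3.2 Graphons and deterministic graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It defines the operator $TZ(u)=\int_0^1W(u,v)Z(v)\,dv$. Replacing $\mathbf S$ by $T$ in the GNN gives the WNN $Y=\Phi(\mathcal H;W;X)$.

Fix $s\in\{0,\frac12\}$ and place $n$ nodes at $u_i=(i-1+s)/n$. Write $P_nZ=(Z(u_i))_{i\le n}$. The deterministic graph and its GNN are
$$[\mathbf S_n]_{ik}=\tfrac1nW(u_i,u_k),\qquad \mathbf y_n=\Phi(\mathcal H;\mathbf S_n;P_nX).$$
Ruiz et al. (2020) use $s=0$. With the factor $1/n$, the step function $Y_n$ with values $\mathbf y_n$ is the output of their induced WNN.

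For a loss function $\mathcal L(u,y)$, set
$$J_n=\frac1n\sum_{i=1}^n\mathcal L(u_i,[\mathbf y_n]_i),\qquad J=\int_0^1\mathcal L(u,Y(u))\,du .$$
We measure the error at the nodes together with the error in the loss:
$$e_p(n)=\|\mathbf y_n-P_nY\|_p+|J_n-J| .$$
For $j\ge1$, let $B_j=\{2^j,\dots,2^{j+1}-1\}$, and let $\bar e_p(j)$ be the average of $e_p(n)$ over $n\in B_j$.

## 4 Approximating WNNs with GNNs

### 4.1 Upper bounds

**Assumption 1.** The graphon $W$ and the signal $X$ are Lipschitz.

**Assumption 2.** Each filter is Lipschitz on $[-1,1]$ and agrees with a polynomial on $(-c,c)$, for some $c\in(0,1]$.

**Assumption 3.** The activation is Lipschitz, and the loss is Lipschitz on bounded sets.

**Assumption 4.** Either $s=\frac12$, or $s=0$ and $W$, $X$, $\mathcal L$ are periodic, meaning that their values at $u=0$ and $u=1$ agree.

Assumption 2 covers all polynomial filters and the bandlimited filters of Ruiz et al. (2020). Assumption 4 removes the bias of the left endpoint rule. Some such condition is needed: for $W=(u+v)/2$ and $s=0$, every row sum of $\mathbf S_n$ is too small by $1/(4n)$.

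Define
$$\mathcal N(\tau)=\tau^{-2}\log(1/\tau)\,(\log\log(1/\tau))^2,\qquad 0<\tau\le1/16 .$$

**Theorem 1** (Upper bounds). *Under Assumptions 1–4:*

*(a) For $1\le p<2$, $\ \sum_{j\ge1}8^j\,\bar e_p(j)^2/j\le C$.*

*(b) For every $j\ge1$, $\ \bar e_2(j)\le C\,j\,2^{-3j/2}$.*

*(c) At most $C\mathcal N(\tau)$ positive integers $n$ satisfy $e_1(n)\ge\tau/n$.*

*The constant $C$ depends only on $p$, the network, the loss, $\sup|X|$ and the Lipschitz constants of $W$ and $X$.*

By (a), a size $n$ drawn uniformly from $B_j$ has expected error $O(n^{-3/2}\sqrt{\log n})$. By (c), $e_1(n)=o(1/n)$ along the whole sequence, so no fixed graphon attains the worst-case rate infinitely often. The constants involve no eigengap.

### 4.2 Lower bounds

One layer and a constant input suffice to show that (a) and (c) are optimal.

**Theorem 2** (Lower bounds). *Let $s\in\{0,\frac12\}$, $X\equiv1$ and $\mathcal L(u,y)=y$. Consider a one-layer ReLU network whose filter $h$ satisfies Assumption 2, is $C^2$ near $\frac12$, and has $h(\frac12)>0$ and $h'(\frac12)\neq0$.*

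*(a) Let $a_j\ge0$ satisfy $\sum_j8^ja_j^2/j<\infty$. There is a periodic $1$-Lipschitz graphon such that, for all large $j$,*
$$|J_n-J|\ge a_j\quad\text{for every }n\in B_j .$$

*(b) There is $\kappa=\kappa(h)>0$ such that, for every small $\tau$, some periodic $1$-Lipschitz graphon has $|J_n-J|\ge\tau/n$ for at least $\kappa\mathcal N(\tau)$ sizes $n$.*

*In both cases $Y$ is constant, so the same lower bounds hold for $\|\mathbf y_n-P_nY\|_p$ for every $p\ge1$.*

Admissible filters include the polynomial $\lambda/2$ and the filter $\max(\lambda-\frac14,0)$. The latter satisfies the Lipschitz, non-amplifying and band conditions of Ruiz et al. (2020).

## 5 Transferability of Graph Neural Networks

Theorems 1 and 2 determine how the loss changes when a GNN is moved between two graphs of the same family.

**Theorem 3** (GNN transferability). *Let $\varepsilon_n$ be positive and nonincreasing.*

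*(a) Under Assumptions 1–4, there is a set of sizes of density one such that, for $n_1\le n_2$ in this set,*
$$|J_{n_1}-J_{n_2}|=o\big(n_1^{-3/2}\sqrt{\log n_1}\big)\quad\text{as }n_1\to\infty .$$

*(b) If the series (1) diverges, then under Assumptions 1–4, $\liminf_n e_p(n)/\varepsilon_n=0$ for $1\le p<2$.*

*(c) If it converges, then for each network of Theorem 2 there are a periodic $1$-Lipschitz graphon and a constant $K$ such that $|J_{n_1}-J_{n_2}|\ge\varepsilon_{n_1}$ for all large $n_1$ and all $n_2\ge K/\varepsilon_{n_1}$.*

For example, the error can stay above $n^{-3/2}(\log\log n)^{-\gamma}$ at every large size exactly when $\gamma>\frac12$.

The rate in (a) is also optimal. Given $\delta_j\to0$, apply Theorem 2(a) with $a_j=\delta_j\sqrt j\,2^{-3j/2}$ on a sufficiently sparse set of $j$, and $a_j=0$ elsewhere. The error is then at least $\delta_j\sqrt j\,2^{-3j/2}$ on infinitely many whole blocks, which no set of density one can avoid.

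Ruiz et al. (2020) state their bound for $\|Y_n-Y\|_{L^2}$. This norm also counts the error of representing $Y$ by a step function. Theorem 1 shows that this representation error is the entire leading term.

**Corollary 1.** *Under Assumptions 1–4, $n\|Y_n-Y\|_{L^2}$ tends to $\|Y'\|_{L^2}/\sqrt3$ if $s=0$, and to $\|Y'\|_{L^2}/\sqrt{12}$ if $s=\frac12$.*

The results above concern weights that do not depend on $n$. For polynomial filters and smooth activations, Theorem 4 at the end of the paper extends Theorem 1 to weights trained separately at each size. It also treats left endpoints without periodicity.

## 6 Conclusions

For a fixed Lipschitz graphon, the transferability exponent on deterministic graphs is $3/2$ at almost all sizes. We have characterized the lower bounds that can hold at every size and counted the exceptional sizes. For the loss and the mean absolute error, both answers are exact. For the root mean square error the exponent is exact, but a logarithmic gap remains between Theorems 1(b) and 2(a). We also leave open whether the upper bounds hold uniformly over the weights of a ReLU network.

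## Broader Impact

This work is theoretical. Its rates rely on exact edge weights and regular grids, and should not be read as guarantees for randomly sampled or noisy networks.

## Proof of Theorem 1

Let $\mu_n$ be the uniform probability measure on the nodes, and let $\sigma_n$ be $\mu_n$ minus Lebesgue measure. For a Lipschitz function $f$ of two variables, define the grid error
$$E_n^p(f)=\Big\|P_n\int f(\cdot,v)\,d\sigma_n(v)\Big\|_p .$$
This is a seminorm in $f$, and $E_n^p(f)\le\operatorname{Lip}(f)/n$. We identify functions periodic in both variables with functions on the torus $\mathbb T^2$, and write
$$\theta(m,n)=\frac{\gcd(m,n)^2}{mn}.$$
The constant $C$ may change from line to line.

We use three propositions. The first reduces the error of the network to grid errors of functions that do not depend on $n$.

**Proposition 1.** *Under Assumptions 1–4 there are functions $f_1,f_2,\dots$ on $[0,1]^2$, periodic if $s=0$, with $\sum_k\operatorname{Lip}(f_k)\le C$ and*
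$$e_p(n)\le\sum_kE_n^p(f_k)\qquad\text{for all }n\text{ and all }1\le p\le\infty .$$
*In particular, $e_\infty(n)\le C/n$.*

*Proof.* Write $\mathbf S=\mathbf S_n$ and $P=P_n$, and note that $\|\mathbf S\mathbf x\|_\infty\le\|\mathbf x\|_1$. If $\gamma(\lambda)=\gamma(0)+\lambda\tilde\gamma(\lambda)$ on $[-1,1]$, then
$$\|\gamma(\mathbf S)\|_{p\to p}\le|\gamma(0)|+\sup|\tilde\gamma| . \tag{2}$$
Indeed, $\|\tilde\gamma(\mathbf S)\|_{2\to2}\le\sup|\tilde\gamma|$, and we order the product as $\tilde\gamma(\mathbf S)\mathbf S$ when $p\le2$ and as $\mathbf S\tilde\gamma(\mathbf S)$ when $p\ge2$.

Put $\|Z\|_*=\sup|Z|+\operatorname{Lip}(Z)$. Since $W$ is Lipschitz, $\|TZ\|_*\le C\|Z\|_{L^2}$. Define $\Delta Z=\mathbf SPZ-PTZ$. Then $\|\Delta Z\|_p=E_n^p(W(u,v)Z(v))$, and the function $W(u,v)Z(v)$ has Lipschitz constant at most $C\|Z\|_*$.

We claim that, for every filter $h$ and Lipschitz $Z$, we have $\|h(T)Z\|_*\le C\|Z\|_*$ and
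$$\|h(\mathbf S)PZ-Ph(T)Z\|_p\le\sum_k\|\Delta Z_k\|_p,\qquad\sum_k\|Z_k\|_*\le C\|Z\|_*, \tag{3}$$
for functions $Z_k$ independent of $n$ and $p$. For polynomials this follows from
$$\mathbf S^kP-PT^k=\sum_{i=0}^{k-1}\mathbf S^{k-1-i}\Delta T^i . \tag{4}$$
Subtracting a polynomial, we may therefore assume that $h=0$ on $(-c,c)$.

Write $Z=\sum_iz_i\varphi_i+Z^\circ$, where the $\varphi_i$ are the orthonormal eigenfunctions of $T$ with $|\lambda_i|>c/2$, and $Z^\circ$ is orthogonal to them. There are at most $4/c^2$ of them, and $\|\varphi_i\|_*\le C$. Moreover, $h(T)Z^\circ=0$ and $\|T^kZ^\circ\|_*\le C(c/2)^k\|Z\|_*$ for $k\ge0$. In particular $\|h(T)Z\|_*\le C\|Z\|_*$.

For the eigenfunction $\varphi_i$, let $\gamma(\lambda)=(h(\lambda)-h(\lambda_i))/(\lambda-\lambda_i)$, with $\gamma(\lambda_i)=0$. Then
$$h(\mathbf S)P\varphi_i-Ph(T)\varphi_i=\gamma(\mathbf S)\Delta\varphi_i .$$
The function $\gamma$ is bounded by $\operatorname{Lip}(h)$ and is $C$-Lipschitz on $[-c/4,c/4]$. Hence (2) gives $\|\gamma(\mathbf S)\|_{p\to p}\le C$.

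For $Z^\circ$, let $\gamma_k(\lambda)=h(\lambda)/\lambda^k$, with $\gamma_k(0)=0$. By (2), $\|\gamma_k(\mathbf S)\|_{p\to p}\le Cc^{-k}$. By (4),
$$h(\mathbf S)PZ^\circ=\gamma_k(\mathbf S)PT^kZ^\circ+\sum_{i=0}^{k-1}\gamma_{i+1}(\mathbf S)\Delta T^iZ^\circ .$$
The first term tends to zero as $k\to\infty$, and $\sum_ic^{-i}\|T^iZ^\circ\|_*\le C\|Z\|_*$. This proves (3).

Now let $\mathbf x$ be a feature of the GNN and $Z$ the corresponding feature of the WNN. By (2),
$$\|h(\mathbf S)\mathbf x-Ph(T)Z\|_p\le C\|\mathbf x-PZ\|_p+\|h(\mathbf S)PZ-Ph(T)Z\|_p .$$
The activation is Lipschitz and commutes with $P$. Induction over the layers shows that $Y$ is Lipschitz and gives the required bound on $\|\mathbf y_n-PY\|_p$.

The case $p=\infty$ shows that the outputs are uniformly bounded. Therefore $|J_n-J|\le C\|\mathbf y_n-PY\|_1+E_n^p(f)$, where $f(u,v)=\mathcal L(v,Y(v))$. All these operations preserve periodicity. ∎

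The second proposition says that the errors of different grids are nearly orthogonal.

**Proposition 2.** *Let $f$ be Lipschitz on $\mathbb T^2$ and $1\le p\le2$. Let $\beta_n\ge0$ be finitely supported and let $R_n\ge2$. Then, with an absolute constant $C$,*
$$\sum_n\beta_n\,nE_n^p(f)\le C\|\nabla f\|_{L^2}\Big(\sum_{m,n}\beta_m\beta_n\,\theta(m,n)^{1/p}\sqrt{\log R_m\log R_n}\Big)^{1/2}+C\|\nabla f\|_{L^4}\sum_n\frac{\beta_n}{\sqrt{R_n}} . \tag{5}$$

*Proof.* Let $\eta_n$ be the uniform probability measure on $[-1/(nR_n),1/(nR_n)]$, and let $f^{(n)}$ be the convolution of $f$ with $\eta_n$ in the variable $v$. Then $f-f^{(n)}$ has integral zero in $v$. Morrey's inequality on the square $\square_{ik}$ of side $1/n$ centered at $(u_i,u_k)$ gives
$$|f-f^{(n)}|(u_i,u_k)\le C(nR_n)^{-1/2}\|\nabla f\|_{L^4(\square_{ik})} .$$
These squares tile the torus. By Hölder's inequality,
$$E_n^p(f-f^{(n)})\le\Big(\frac1{n^2}\sum_{i,k}|f-f^{(n)}|^4(u_i,u_k)\Big)^{1/4}\le\frac{C\|\nabla f\|_{L^4}}{n\sqrt{R_n}} .$$
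This accounts for the last term of (5).

By duality, $E_n^p(f^{(n)})=\int f\,d\nu_n$, where $\nu_n=(\chi_n\mu_n)\otimes(\sigma_n*\eta_n)$ for some $\chi_n$ with $\|\chi_n\|_{p'}\le1$. For measures of total mass zero, define
$$\langle\nu,\nu'\rangle=\sum_{(k,l)\ne(0,0)}\frac{\hat\nu(k,l)\overline{\hat\nu'(k,l)}}{k^2+l^2}.$$
Cauchy–Schwarz, applied to the Fejér means of $f$, gives $|\int f\,d\nu|\le\|\nabla f\|_{L^2}\langle\nu,\nu\rangle^{1/2}$. Taking $\nu=\sum_n\beta_nn\nu_n$, it remains to prove
$$mn\,|\langle\nu_m,\nu_n\rangle|\le C\,\theta^{1/p}\log R,\qquad\text{where }\theta=\theta(m,n),\ R=\min(R_m,R_n). \tag{6}$$

The $l$th Fourier coefficient of $\sigma_n*\eta_n$ vanishes unless $l$ is a nonzero multiple of $n$. Its modulus is at most $\min(1,nR_n/|l|)$. So only nonzero multiples of $q=\operatorname{lcm}(m,n)=\sqrt{mn/\theta}$ contribute, and
$$|\langle\nu_m,\nu_n\rangle|\le\sum_{t\ne0}\min(1,R/|t|)\,|I_{qt}|,\qquad I_l=\iint\Gamma_l(u-u')\chi_m(u)\chi_n(u')\,d\mu_m(u)\,d\mu_n(u').$$
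Here, by Poisson summation,
$$\Gamma_l(u)=\sum_{k\in\mathbb Z}\frac{e^{2\pi iku}}{k^2+l^2}=\frac\pi{|l|}\sum_{k\in\mathbb Z}e^{-2\pi|l||u-k|}>0 .$$
For $d\le|l|$, the mean of $\Gamma_l$ over any translate of $\frac1d\mathbb Z/\mathbb Z$ is at most $\sum_{k\in d\mathbb Z}(k^2+l^2)^{-1}\le5/(d|l|)$.

Under $\mu_m\otimes\mu_n$, the difference $u-u'$ is uniform on a translate of $\frac1q\mathbb Z/\mathbb Z$. This gives the first bound below. The Schur test, with $d=m$ and $d=n$, gives the second:
$$|I_l|\le\frac{5\|\chi_m\|_\infty\|\chi_n\|_\infty}{q|l|},\qquad|I_l|\le\frac{5\|\chi_m\|_2\|\chi_n\|_2}{\sqrt{mn}\,|l|}.$$
Both hold for arbitrary $\chi_m,\chi_n$. Riesz–Thorin interpolation therefore gives $|I_l|\le5\theta^{1/p-1/2}/(\sqrt{mn}\,|l|)$ when their $p'$-norms are at most one. Since $\sum_{t\ge1}\min(1,R/t)/t\le C\log R$ and $\sqrt{mn}/q=\theta^{1/2}$, we obtain (6). ∎

**Proposition 3.**

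*(i) If $\frac12<\alpha\le1$ and $(x_n)_{n\ge2}$ is nonnegative and constant on each $B_j$, then $\sum_{m,n}x_mx_n\theta(m,n)^\alpha\le C_\alpha\sum_nx_n^2$.*

*(ii) $\sum_{m,n\in B_j}\theta(m,n)^{1/2}\le Cj2^j$.*

*(iii) For any set $\mathcal S$ of $M\ge16$ positive integers, $\sum_{m,n\in\mathcal S}\theta(m,n)\le CM(\log\log M)^2$.*

*Proof.* Part (iii) is the theorem of Gál (1949); see also Aistleitner et al. (2015, eq. (3)).

The block $B_j$ contains at most $2^{j+1}/d$ multiples of $d$. Grouping pairs by their greatest common divisor, we get for $i\le j$
$$\sum_{m\in B_i,\,n\in B_j}\theta(m,n)^\alpha\le4\cdot2^{(i+j)(1-\alpha)}\sum_{d<2^{i+1}}d^{2\alpha-2}.$$
For $\alpha=\frac12$ and $i=j$ this gives (ii). For $\alpha>\frac12$, the right side is at most $C_\alpha2^{(i+j)/2}2^{-(j-i)(\alpha-1/2)}$. Young's convolution inequality then gives (i). ∎

**Proof of Theorem 1.** If $s=\frac12$, the functions $f_k$ of Proposition 1 need not be periodic, so we reflect them. Let
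$$\psi(u)=2\operatorname{dist}(u,\mathbb Z),\qquad\tilde f(u,v)=f(\psi(u),\psi(v)). \tag{7}$$
The map $\psi$ sends the $2n$ midpoints two-to-one onto the $n$ midpoints, so $E_n^p(f)=E_{2n}^p(\tilde f)$. Also $\theta(2m,2n)=\theta(m,n)$. In both cases of Assumption 4, Propositions 1 and 2 therefore give
$$\sum_n\beta_n\,ne_p(n)\le C\Big(\sum_{m,n}\beta_m\beta_n\theta(m,n)^{1/p}\sqrt{\log R_m\log R_n}\Big)^{1/2}+C\sum_n\frac{\beta_n}{\sqrt{R_n}} . \tag{8}$$

(a) Let $x_j\ge0$ be finitely supported with $\sum x_j^2=1$. For $n\in B_j$, take $\beta_n=x_j2^{-j/2}j^{-1/2}$ and $R_n=4^j$. By Proposition 3(i), the right side of (8) is at most $C$. The left side is at least $\sum_jx_j2^{3j/2}j^{-1/2}\bar e_p(j)$. Taking the supremum over $x$ proves (a).

(b) Take $\beta=\mathbf 1_{B_j}$ and $R_n=4^j$. Proposition 3(ii) gives $4^j\bar e_2(j)\le Cj2^{j/2}$.

(c) Let $\mathcal S$ consist of $M\ge16$ sizes with $ne_1(n)\ge\tau$. Take $\beta=\mathbf 1_{\mathcal S}$ and $R_n=M$. Proposition 3(iii) gives $M\tau\le C\sqrt{M\log M}\log\log M$, that is, $M\le C\tau^{-2}\log M(\log\log M)^2$. This implies $M\le C\tau^{-3}$. Substituting that bound in the logarithms gives $M\le C\mathcal N(\tau)$. ∎

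## Proof of Theorem 2

For a continuous function $f$ on $\mathbb T^2$, define
$$\Lambda_nf=\int f\,d(\sigma_n\otimes\sigma_n),\qquad\Pi f=f-\int f\,du-\int f\,dv+\iint f .$$
Then $\Lambda_nf=\int\Pi f\,d(\mu_n\otimes\sigma_n)$, so $|\Lambda_nf|\le E_n^1(\Pi f)$. The map $\Pi$ increases each $L^q$ norm of the gradient by a factor of at most $3$. Hence (5) holds, with $p=1$, for $|\Lambda_nf|$ in place of $E_n^1(f)$.

The next proposition shows that it suffices to make $\Lambda_nf$ large.

**Proposition 4.** *For every $1$-Lipschitz $f$ on $\mathbb T^2$, there is a periodic $1$-Lipschitz graphon on which the network of Theorem 2 has constant output $Y$ and*
$$J_n-J=\tfrac16h'(\tfrac12)\,\Lambda_nf+O(n^{-2}).$$
*The implied constant depends only on $h$.*

*Proof.* Let $U(u,v)=(\Pi f(u,v)+\Pi f(v,u))/12$. This function is symmetric and $\frac12$-Lipschitz, and it has mean zero in each variable. Thus $|U|\le\frac12$, and $W=\frac12+U$ is a graphon with $T1=\frac12$. It follows that $Y\equiv h(\frac12)$.

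The vector $\mathbf d=(\mathbf S_n-\frac12)\mathbf 1$ satisfies $\|\mathbf d\|_\infty\le1/n$, and its mean is $\Lambda_nU=\Lambda_nf/6$. Applying (2) to the divided difference of $h$ at $\frac12$ gives $\|h(\mathbf S_n)\mathbf 1-h(\frac12)\mathbf 1\|_\infty\le C/n$. So the ReLU acts as the identity once $n$ exceeds a constant depending on $h$.

On $[-1,1]$ we have $|h(\lambda)-h(\frac12)-h'(\frac12)(\lambda-\frac12)|\le C(\lambda-\frac12)^2$. By the spectral theorem,
$$\tfrac1n\mathbf 1^{\mathsf T}h(\mathbf S_n)\mathbf 1=h(\tfrac12)+\tfrac16h'(\tfrac12)\Lambda_nf+O(\|\mathbf d\|_2^2).\qquad∎$$

We will construct functions whose gradients are small in $L^4$, and make them Lipschitz by a standard truncation (Acerbi and Fusco, 1984).

**Proposition 5.** *Let $g$ be smooth on $\mathbb T^2$ and let $t>0$. Then $g=g^\flat+b$, where*
$$\operatorname{Lip}(g^\flat)\le Ct,\qquad\|\nabla b\|_{L^4}\le C\|\nabla g\|_{L^4},\qquad\|\nabla b\|_{L^2}\le Ct^{-1}\|\nabla g\|_{L^4}^2 .$$

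*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla g|$. We use the inequality $|g(x)-g(y)|\le C\operatorname{dist}(x,y)(\mathcal M(x)+\mathcal M(y))$ (Hajłasz, 1996). It shows that $g$ is $Ct$-Lipschitz outside $\Omega=\{\mathcal M>t\}$. Let $g^\flat$ be a $Ct$-Lipschitz extension of this restriction.

The maximal theorem gives $|\Omega|\le Ct^{-4}\|\nabla g\|_{L^4}^4$, and $\nabla b=0$ almost everywhere outside $\Omega$. Hence $\|\nabla b\|_{L^4}\le\|\nabla g\|_{L^4}+Ct|\Omega|^{1/4}$ and $\|\nabla b\|_{L^2}\le|\Omega|^{1/4}\|\nabla b\|_{L^4}$. ∎

**The building block.** For $R\ge1$, let $\mathcal P_R$ be the set of pairs $k=(k_1,k_2)$ of coprime odd integers in $[1,R]$. Define
$$H_R=\sum_{k\in\mathcal P_R}|k|^{-2},\qquad G_R(x)=\frac1{H_R}\sum_{k\in\mathcal P_R}\frac{\cos(2\pi k\cdot x)}{|k|^2}.$$
Every pair of odd integers in $[1,R]$ is a multiple of an element of $\mathcal P_R$. So $H_R$ is within a factor $\zeta(2)$ of the sum over all odd pairs, and $H_R\asymp\log(2R)$.

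For $k\in\mathcal P_R$, the integer $m$ divides both $dk_1$ and $dk_2$ exactly when $m\mid d$. In that case the phase $e^{2\pi is(k_1+k_2)d/m}$ equals one, because $k_1+k_2$ is even. Therefore
$$\Lambda_m[G_R(d\,\cdot)]=\begin{cases}1&\text{if }m\mid d,\\0&\text{otherwise.}\end{cases} \tag{9}$$
Parseval's identity and the triangle inequality give
$$\|\nabla G_R\|_{L^2}^2=2\pi^2/H_R,\qquad\|\nabla G_R\|_{L^\infty}\le CR/H_R . \tag{10}$$
We also use that, for independent uniform signs $\xi_n$ and real vectors $v_n$,
$$\mathbb E\Big|\sum_n\xi_nv_n\Big|^4\le3\Big(\sum_n|v_n|^2\Big)^2 . \tag{11}$$

**Weights.** For the next two propositions, fix $j_0\ge1$ and numbers $a_j\ge4^{-j}$, $j\ge j_0$, such that
$$\omega_0:=\sum_{j\ge j_0}8^ja_j^2/j\le1 .$$
For $n\in B_j$ with $j\ge j_0$, set $a(n)=a_j$ and $w_n=4^ja_j^2/j$. Set $w_n=0$ for $n<2^{j_0}$, and write $w(\mathcal D)=\sum_{n\in\mathcal D}w_n$. The weights are constant on blocks and sum to $\omega_0$. Hence
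$$w_n\le2/n,\qquad w(t\mathbb N)\le2/t\quad(t\in\mathbb N). \tag{12}$$
Below, $\mathcal D$ is a finite set of integers $n\ge2^{j_0}$, and the constants are absolute.

**Proposition 6.** *There is a trigonometric polynomial $g$ with $|\Lambda_ng|=a(n)$ for $n\in\mathcal D$, with $\Lambda_ng=0$ for $n\notin\mathcal D$, and with $\|\nabla g\|_{L^4}\le Cw(\mathcal D)^{5/16}$.*

*Proof.* Let $r_n=n^{1/9}$. For $\mathcal A\subseteq\mathcal D$, define
$$V_{\mathcal A}(x)=\sum_{n\in\mathcal A}\xi_na(n)G_{r_n}(nx),\qquad Q_n=H_{r_n}|\nabla G_{r_n}|^2 .$$
By (10), $Q_n$ has mean $2\pi^2$ and is at most $Cr_n^2$. Its frequencies lie in $[-2r_n,2r_n]^2$. Since $n^2a(n)^2/H_{r_n}\le Cw_n$, inequality (11) gives
$$\mathbb E\|\nabla V_{\mathcal A}\|_{L^4}^4\le C\sum_{\substack{m,n\in\mathcal A\\m\le n}}w_mw_n\int Q_m(mx)Q_n(nx)\,dx .$$
The integral equals $4\pi^4$ unless its two factors share a nonzero frequency. In that case $m/n$ is a ratio of two integers in $[1,2r_n]$.

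For a given $n$ there are at most $4r_n^2$ such exceptional $m$, and for each of them the integral is at most $Cr_n^2$. Each satisfies $m\ge n/(2r_n)$, so by (12),
$$w_m\le\min\big(w(\mathcal A),4r_n/n\big)\le2\sqrt{w(\mathcal A)r_n/n}.$$
Since $r_n^{9/2}=n^{1/2}$, we obtain
$$\mathbb E\|\nabla V_{\mathcal A}\|_{L^4}^4\le Cw(\mathcal A)^2+Cw(\mathcal A)^{1/2}\sum_{n\in\mathcal A}w_nr_n^{9/2}n^{-1/2}\le Cw(\mathcal A)^{3/2}. \tag{13}$$

Let $\operatorname{mob}$ denote the Möbius function, and set
$$g=\sum_{t\ge1}\operatorname{mob}(t)\,g_t,\qquad g_t(x)=\sum_{n\in\mathcal D\cap t\mathbb N}\xi_na(n)G_{r_n}\big(\tfrac ntx\big).$$
By (9), the terms with index $n$ contribute nothing to $\Lambda_mg$ unless $m\mid n$. If $m\mid n$, they contribute $\xi_na(n)\sum_{t\mid(n/m)}\operatorname{mob}(t)$, which is $\xi_na(n)$ for $m=n$ and zero otherwise. So $g$ has the required values of $\Lambda_n$ for every choice of signs.

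We have $g_t(tx)=V_{\mathcal D\cap t\mathbb N}(x)$, and $x\mapsto tx$ preserves measure on $\mathbb T^2$. By (13) and (12),
$$\mathbb E\|\nabla g\|_{L^4}\le C\sum_t\frac{w(\mathcal D\cap t\mathbb N)^{3/8}}t\le Cw(\mathcal D)^{5/16}\sum_t\frac{(2/t)^{1/16}}t\le Cw(\mathcal D)^{5/16}.$$
Some choice of signs satisfies this bound. ∎

The next proposition limits the set of sizes that a truncation can disturb.

**Proposition 7.** *Let $b$ be Lipschitz on $\mathbb T^2$, and suppose that $|\Lambda_nb|\ge\delta a(n)$ for all $n\in\mathcal D$. Then*
$$\delta\,w(\mathcal D)\le C\|\nabla b\|_{L^2}\,w(\mathcal D)^{7/16}+C\|\nabla b\|_{L^4}\,w(\mathcal D).$$

*Proof.* Assume that $\omega=w(\mathcal D)>0$. Apply (5) to $|\Lambda_nb|$, with $\beta$ supported on $\mathcal D$ and with $\beta_n=2^ja_j/j$ and $R_n=4^j$ for $n\in\mathcal D\cap B_j$. Then
$$\beta_n\,n\,a(n)\ge w_n,\qquad\beta_n\sqrt{\log R_n}\le C\sqrt{w_n},\qquad\beta_n/\sqrt{R_n}=a_j/j\le w_n,$$
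where the last inequality uses $a_j\ge4^{-j}$. It remains to show that
$$\sum_{m,n\in\mathcal D}\sqrt{w_mw_n}\,\theta(m,n)\le C\omega^{7/8}.$$
Separating the cases $\theta\ge\omega^4$ and $\theta<\omega^4$ gives
$$\theta\le\omega^{-1/8}\theta^{33/32}+\omega\,\theta^{3/4}.$$
If $m/n=k/l$ in lowest terms, then $\theta(m,n)=1/(kl)$. So the row sums of the matrix $\theta^{33/32}$ are at most $\zeta(33/32)^2$, and the first term contributes at most $C\omega^{7/8}$. For the second term, extend the sum to all $m,n$ and apply Proposition 3(i). Its contribution is at most $C\omega\omega_0\le C\omega^{7/8}$. ∎

**Proof of Theorem 2(a).** We prove the following claim. There is an absolute constant $C_0$ such that, whenever $a_j\ge4^{-j}$ and $\sum8^ja_j^2/j<\infty$, some $C_0$-Lipschitz function $f$ has $|\Lambda_nf|\ge a(n)$ for all large $n$.

To deduce the theorem, apply the claim to $K(a_j+4^{-j})$, and then apply Proposition 4 to $f/C_0$. A large $K=K(h)$ absorbs the constant factors and the $O(n^{-2})$ term.

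To prove the claim, choose $j_0$ so that $\omega_0$ is below a small absolute constant. Fix $N$ and let $\mathcal I=\{2^{j_0},\dots,N\}$. Starting from $f_0=0$, we construct functions $f_k$ such that the sets
$$\mathcal D_k=\{n\in\mathcal I:\ |\Lambda_nf_k|<(1+2^{-k})a(n)\}$$
satisfy
$$w(\mathcal D_k)\le\omega_02^{-36k}. \tag{14}$$
This holds for $k=0$.

Given $f_k$, let $g$ be the polynomial of Proposition 6 for $\mathcal D_k$. Then
$$|\Lambda_n(f_k+4g)|\ge(1+2^{-k})a(n)\qquad\text{for all }n\in\mathcal I .$$
Indeed, nothing changes outside $\mathcal D_k$, and on $\mathcal D_k$ the left side is at least $4a(n)-2a(n)$.

Apply Proposition 5 to $4g$ with $t=2^{-k}$, obtaining $4g=g^\flat+b$. Put $f_{k+1}=f_k+g^\flat$. Every $n\in\mathcal D_{k+1}$ must then satisfy $|\Lambda_nb|\ge2^{-k-1}a(n)$. With $\omega=w(\mathcal D_k)$ and $\omega'=w(\mathcal D_{k+1})$, Propositions 5–7 give
$$2^{-k-1}\omega'\le C2^k\omega^{5/8}(\omega')^{7/16}+C\omega^{5/16}\omega' .$$
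If $\omega_0$ is small, (14) implies $C\omega^{5/16}\le2^{-k-2}$, so the last term can be moved to the left. This gives $(\omega')^{9/16}\le C4^k\omega^{5/8}$, and hence
$$\omega'\le C2^{4k}\omega^{10/9}\le C\omega_0^{10/9}2^{-36k}\le\omega_02^{-36(k+1)},$$
provided that $C\omega_0^{1/9}\le2^{-36}$. This proves (14).

The weights on the finite set $\mathcal I$ are positive, so $\mathcal D_k$ is empty for some $k$. For this $k$ we have $|\Lambda_nf_k|\ge a(n)$ on $\mathcal I$ and $\operatorname{Lip}(f_k)\le C\sum_i2^{-i}\le C_0$.

Subtract a constant so that the function vanishes at the origin, and let $N\to\infty$. The Arzelà–Ascoli theorem gives a uniformly convergent subsequence. Each $\Lambda_n$ is continuous in the uniform norm, so the limit proves the claim. ∎

**Proof of Theorem 2(b).** We use sizes with many small prime factors, as in Gál's extremal examples. Let $M$ be a large integer, let $r$ be the largest integer with $r^{4r}\le M$, and put $R=r^r$. Then $\log R\asymp\log M$ and $\log r\asymp\log\log M$.

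Let $\varpi$ be the product of the first $r$ primes. Let $\mathcal A$ and $\mathcal A'$ be the sets of divisors of $\varpi^{r-1}$ and $\varpi^r$. Then $|\mathcal A|=R$ and $R\le|\mathcal A'|\le3R$. Define
$$g_0(x)=\sum_{d\in\mathcal A'}\frac{G_R(dx)}d .$$
The frequencies $dk$ with $k\in\mathcal P_R$ are distinct. Thus (10) gives
$$\|\nabla g_0\|_{L^2}^2\asymp R/\log R,\qquad\|\nabla g_0\|_{L^\infty}^2\le CR^3\|\nabla g_0\|_{L^2}^2 .$$
Every squarefree $t\le r$ divides $\varpi$. So for $n\in\mathcal A$, (9) gives
$$n\Lambda_ng_0=\sum_{d\in\mathcal A',\ n\mid d}\frac nd\ge\sum_{t\mid\varpi}\frac1t\ge\frac{\log r}{\zeta(2)}\ge\frac{\log r}2 .$$

Let $N=\lfloor M/R\rfloor\ge R^3$. Choose distinct primes $q_1,\dots,q_N$ larger than $M$, than $\varpi$, and than the absolute value of every frequency coordinate of $|\nabla g_0|^2$. Set
$$g(x)=\sum_{i=1}^N\xi_i\frac{g_0(q_ix)}{q_i},\qquad\mathcal S=\{nq_i:\ n\in\mathcal A,\ 1\le i\le N\}.$$
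Then $M/2\le|\mathcal S|\le M$. For $n\in\mathcal A$ and $d\in\mathcal A'$, we have $nq_i\mid dq_{i'}$ exactly when $i=i'$ and $n\mid d$. Hence $n|\Lambda_ng|\ge\frac12\log r$ for every $n\in\mathcal S$.

For $i\ne i'$, the functions $|\nabla g_0|^2(q_ix)$ and $|\nabla g_0|^2(q_{i'}x)$ share no nonzero frequency. By (11), some choice of signs satisfies
$$\|\nabla g\|_{L^4}^4\le3N^2\|\nabla g_0\|_{L^2}^4+3N\|\nabla g_0\|_{L^\infty}^2\|\nabla g_0\|_{L^2}^2\le C(M/\log M)^2 .$$

Apply Proposition 5 with $t=K\sqrt{M/\log M}$ to write $g=g^\flat+b$. Use (5) with $\beta=\mathbf 1_{\mathcal S}$ and $R_n=M$, together with Proposition 3(iii). This gives
$$\sum_{n\in\mathcal S}n|\Lambda_nb|\le\frac CKM\log\log M+\frac{CM}{\sqrt{\log M}}\le\frac{|\mathcal S|\log r}8,$$
for a large absolute constant $K$ and all large $M$. Therefore at least half of the elements of $\mathcal S$ satisfy $n|\Lambda_ng^\flat|\ge\frac14\log r$.

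Apply Proposition 4 to $g^\flat/\operatorname{Lip}(g^\flat)$. All sizes in $\mathcal S$ exceed $M$, so the $O(n^{-2})$ term is negligible. We obtain at least $M/4$ sizes with
$$n|J_n-J|\ge\kappa_1\sqrt{\frac{\log M}M}\,\log\log M,$$
where $\kappa_1>0$ depends only on $h$. For small $\tau$, take $M=\lfloor\kappa_1^2\mathcal N(\tau)\rfloor$. Then $M\ge1/\tau$, so the right side is at least $\tau$. ∎

## Proof of Theorem 3

(a) By Theorem 1(a), $\delta_j=2^{3j/2}\bar e_1(j)/\sqrt j$ tends to zero. Keep the sizes $n\in B_j$ with $e_1(n)\le\sqrt{\delta_jj}\,2^{-3j/2}$. By Markov's inequality, this discards a fraction at most $\sqrt{\delta_j}$ of the block, so the remaining set has density one. Now use $|J_{n_1}-J_{n_2}|\le e_1(n_1)+e_1(n_2)$ and the fact that $\sqrt j\,2^{-3j/2}$ decreases.

(b) Since $\varepsilon_n$ is monotone, the series (1) converges if and only if $\sum_j8^j\varepsilon_{2^j}^2/j$ does. Suppose that $e_p(n)\ge\kappa\varepsilon_n$ for some $\kappa>0$ and all large $n$. Then $\bar e_p(j)\ge\kappa\varepsilon_{2^{j+1}}$ for large $j$, and Theorem 1(a) forces convergence.

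(c) Theorem 2(a) with $a_j=2\varepsilon_{2^j}$ gives $|J_{n_1}-J|\ge2\varepsilon_{n_1}$ for all large $n_1$. By Proposition 1, $|J_{n_2}-J|\le K/n_2$ for some $K$. This is at most $\varepsilon_{n_1}$ when $n_2\ge K/\varepsilon_{n_1}$. ∎

**Proof of Corollary 1.** Let $\bar Y_n$ be the step function with values $P_nY$. By Proposition 1 and Theorem 1(c),
$$\|Y_n-\bar Y_n\|_{L^2}\le\sqrt{e_1(n)e_\infty(n)}=o(1/n).$$
If $Y$ is $C^1$, Taylor expansion on each cell gives $n^2\|\bar Y_n-Y\|_{L^2}^2\to\|Y'\|_{L^2}^2\int_0^1(t-s)^2dt$. For every Lipschitz $Y$, Cauchy–Schwarz on each cell gives $n\|\bar Y_n-Y\|_{L^2}\le\|Y'\|_{L^2}$. Approximating $Y'$ in $L^2$ by continuous functions extends the limit to Lipschitz $Y$. The integral equals $1/3$ for $s=0$ and $1/12$ for $s=\frac12$. ∎

## Additional Results: Smooth Activations

**Theorem 4.** *Let Assumptions 1 and 3 hold, let the filters be polynomials of fixed degree, and let $\rho$ be $C^\infty$.*

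*(a) Let Assumption 4 hold, and let $\mathcal L(u,y)=\phi(y-Y^*(u))$ with $\phi$ smooth and $Y^*$ Lipschitz. Then Theorem 1 holds for $\sup_{\mathcal H}e_p(n)$ in place of $e_p(n)$, where the filter coefficients range over a fixed bounded cube.*

*(b) Let $s=0$, with no periodicity assumed. There is a Lipschitz function $Y^1$, independent of $n$, such that Theorem 1 holds for $\|\mathbf y_n-P_n(Y+Y^1/n)\|_p$ in place of $e_p(n)$.*

*Proof.* (a) For polynomial filters, Proposition 1 uses finitely many functions $f_{\mathcal H}$. They are multiples of $\mathcal L(v,Y(v))$ and of $W(u,v)(T^iZ)(v)$, where $Z$ is a feature of the WNN. The multiples can be chosen uniformly over the cube.

Each partial derivative of $f_{\mathcal H}$ with respect to the $d$ coefficients is Lipschitz in $(u,v)$, uniformly over the cube. The fundamental theorem of calculus, applied in each coefficient, gives
$$\sup_{\mathcal H}E_n^p(f_{\mathcal H})\le C\sum_{\alpha\in\{0,1\}^d}\int E_n^p(\partial_{\mathcal H}^\alpha f_{\mathcal H})\,d\mathcal H .$$
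Apply Proposition 2 under the integral, using the reflection (7) if $s=\frac12$. This gives (8) for the supremum, and Theorem 1 was deduced from (8) alone.

(b) For $s=0$, the map $\psi$ in (7) sends $\mu_{2n}$ to the trapezoidal rule with $n$ cells. Comparing this rule with the left endpoint rule gives, for Lipschitz $Z$ and $f(u,v)=W(u,v)Z(v)$,
$$\mathbf S_nP_nZ=P_n\Big(TZ+\frac{f(\cdot,0)-f(\cdot,1)}{2n}\Big)+\mathbf r,\qquad\|\mathbf r\|_p\le2E_{2n}^p(\tilde f).$$

We claim that every signal computed by the GNN has the form $P_n(Z+Z^1/n)+\mathbf r_n$. Here $Z$ is the corresponding WNN signal, $Z^1$ is Lipschitz and independent of $n$, and $\|\mathbf r_n\|_p$ is at most $Cn^{-2}$ plus a fixed finite sum of terms $E_{2n}^p(\tilde f)$.

The input has this form, and linear combinations preserve it. The display above shows that multiplication by $\mathbf S_n$ preserves it. So does the activation, because it is Lipschitz and $\rho(Z+Z^1/n)=\rho(Z)+\rho'(Z)Z^1/n+O(n^{-2})$.

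By Proposition 2, the terms $E_{2n}^p(\tilde f)$ satisfy (8). The term $Cn^{-2}$ obeys the bounds of Theorem 1(a) and (b), and it exceeds $\tau/(2n)$ for only $O(1/\tau)$ sizes. ∎
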